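\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\TX}{\mathcal{T}_{\X}}
\newcommand{\PX}{\Pi_{\X}}
\newcommand{\xb}{\bar{x}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
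\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{Quadratically Convergent Alternating Projection Methods\\ under Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of solving $p$ smooth equations over a closed set $\X\subseteq\R^n$. Xiao, Wang, Tang and Toh proved that a modified alternating projection method converges quadratically near a nondegenerate solution, provided that a projective mapping for $\X$ is available. We extend their theorem to projective mappings that may be nonlinear and discontinuous. As a result, nondegeneracy can be replaced by transversality for every prox-regular set, and for the sets of sparse vectors and low-rank matrices at all of their points. For prox-regular sets no projective mapping has to be supplied. After a start-up of bounded cost, $p+m$ projections per iteration give convergence of order $m+1$. For convex sets, quadratic convergence requires no further projection at all. A lower bound shows that the projection complexity obtained for prox-regular sets is optimal up to a factor $2+o(1)$ as $p\to\infty$.
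\end{abstract}

\section{Introduction}

The subject of this paper is the feasibility problem
\begin{equation}\label{prob}
\text{Find } x\in\K:=\X\cap\M,\qquad \M:=\{x\in\R^n: c(x)=0\},
\end{equation}
under the following standing assumption.

\begin{assumpt}\label{assX}
\leavevmode
\begin{enumerate}
\item[(1)] The set $\X\subseteq\R^n$ is closed, and a point of the projection $\PX(y)$ can be computed for each $y\in\R^n$.
\item[(2)] The mapping $c:\R^n\to\R^p$ is differentiable, and its transposed Jacobian $\nabla c:\R^n\to\R^{n\times p}$ is locally Lipschitz continuous.
\end{enumerate}
\end{assumpt}

Problem \eqref{prob} arises, for instance, when an approximate solution of a conic or rank-constrained program has to be made feasible to high accuracy. The classical method for it is alternating projection. That method converges linearly near a point $\xb\in\K$ \cite{LLM,DIL} under the \emph{transversality} condition
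\begin{equation}\label{trans}
\nabla c(\xb)\lambda\in\NX(\xb)\quad\Longrightarrow\quad\lambda=0,
\end{equation}
where $\NX$ denotes the limiting normal cone.

Faster projection methods are known for sets with additional smoothness. Schost and Spaenlehauer \cite{SS} obtained quadratic convergence for a manifold and an affine space, and Zheng and Chen \cite{ZC} weakened the intersection condition in that setting to intrinsic transversality. Bello-Cruz \cite{BC} proved a quadratic rate for convex sets with $C^2$ boundaries. On the semidefinite cone, this covers limits of corank one. Pang \cite{Pang} obtained a quadratic rate, under a second-order condition, when each set is a manifold or has at most one unit normal at each point. For general super-regular sets he obtained arbitrarily fast linear rates. The bundle method of Charisopoulos and Davis \cite{CD} converges superlinearly with up to $n$ inner steps per iteration. It needs an error bound and a uniform semismoothness property, which they verify for manifolds and for semialgebraic sets with an isolated intersection.

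A second group of methods treats an arbitrary convex set $\X$. Robinson's Newton method \cite{Rob} and the constrained Levenberg--Marquardt method \cite{KYF} converge quadratically, but they solve a convex program over $\X$ at each iteration. The projected variant in \cite{KYF} avoids this subproblem. Its quadratic rate, however, rests on a condition that forces $\K$ and $\M$ to coincide locally \cite{BFHIY}.

The work closest to ours is that of Xiao, Wang, Tang and Toh \cite{XWTT}, whose method allows nonsmooth, nonconvex sets and solves only linear systems. They assume the \emph{nondegeneracy} condition $\nabla c(\xb)^\top\lin\TX(\xb)=\R^p$, where $\TX$ is the Clarke tangent cone. Equivalently,
\begin{equation}\label{nondeg}
\nabla c(\xb)\lambda\in\spn\NX(\xb)\quad\Longrightarrow\quad\lambda=0 .
\end{equation}
This is considerably stronger than \eqref{trans}. Suppose, for example, that $\X$ is the cone of $N\times N$ positive semidefinite matrices and $c$ is affine and onto. Then Slater's condition gives \eqref{trans} at every feasible point, whereas \eqref{nondeg} fails at every feasible point whose rank $r$ satisfies $Nr-r(r-1)/2<p$. We are led to the following question.
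\begin{quote}
Is transversality enough for quadratic convergence on sets with corners, if each iteration may use only a bounded number of projections and linear systems?
\end{quote}

\subsection{Motivation}

A \emph{projective mapping} in the sense of \cite{XWTT} is a continuous family of symmetric positive semidefinite matrices $Q(x)$, $x\in\X$, such that
\begin{equation}\label{oldQ}
\operatorname{null}Q(x)=\spn\NX(x),\qquad \dist(x+Q(x)d,\X)\le\rho(x)\norm{d}^2\quad(\norm d\le1),
\end{equation}
with $\rho(\cdot)$ locally bounded. The main theorem of that paper \cite[Theorem 3.9]{XWTT} states that, under \eqref{nondeg}, the iteration
\begin{equation}\label{oldscheme}
x_{k+1}\in\PX\Big(x_k-Q_kJ_k\big(J_k^\top Q_kJ_k+\tau(\norm{c(x_k)})I\big)^{-1}c(x_k)+r_k\Big)
\end{equation}
converges locally quadratically. Here $Q_k=Q(x_k)$, $J_k=\nabla c(x_k)$, $r_k=O(\norm{c(x_k)}^2)$, and $\tau$ is increasing and locally Lipschitz with $\tau(0)=0$. The Newton step in \eqref{oldscheme} lies in $\lin\TX(x_k)$, so it cannot use directions that are tangent on one side only. For this reason the quadratic rate is lost under \eqref{trans}.

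\begin{example}\label{exslow}
Let $\X=\R_+^2\times\R$ and $c(x)=x^{(1)}-x^{(2)}-(x^{(3)})^2$. Condition \eqref{trans} holds at $\xb=0$. At $x_k=(0,0,t)$ with $t>0$, every projective mapping has the form $Q_k=\operatorname{Diag}(0,0,\theta)$ with $\theta>0$. With $r_k=0$, the scheme \eqref{oldscheme} gives $x_{k+1}=(0,0,t')$, where
\[
t'=t-\frac{2\theta t^3}{4\theta t^2+\tau(t^2)}\ge \frac t2 .
\]
Hence $|c(x_{k+1})|\ge|c(x_k)|/4$ for all $k$, whichever $Q$ and $\tau$ are used.
\end{example}

To admit one-sided directions, we replace $d\mapsto Q(x)d$ by a mapping that need not be linear in $d$ or continuous in $x$. We call $\Q$ a \emph{generalized projective mapping at $\xb\in\K$} if it satisfies the next assumption.

\begin{assumpt}\label{assQ}
There are $\gamma_\Q,M_\Q,\rho>0$ such that, for each $x\in\X\cap\Ball(\xb;\gamma_\Q)$, the mapping $\Q_x:\Ball(0;\gamma_\Q)\to\R^n$ has the following properties.
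\begin{enumerate}
\item[(1)] $\norm{\Q_x(d)}^2\le M_\Q\inner{d,\Q_x(d)}$ for all $d\in\Ball(0;\gamma_\Q)$.
\item[(2)] $\dist(x+u,\X)\le\rho h^2$ whenever $0<h\le\gamma_\Q$ and $u\in\Cx_x(h):=\conv\{\Q_x(d):\norm d\le h\}$.
\end{enumerate}
\end{assumpt}

The null space of $Q(\xb)$ is replaced by the cone
\[
\ker\Q:=\big\{v:\ \Q_{x_j}(t_jv_j)/t_j\to0\text{ for some } x_j\to\xb\text{ in }\X,\ t_j\downarrow0,\ v_j\to v\big\},
\]
and our regularity condition is
\begin{equation}\label{CQ}
\nabla c(\xb)\lambda\in\ker\Q\quad\Longrightarrow\quad\lambda=0 .
\end{equation}
For the mappings of \cite{XWTT}, this is precisely \eqref{nondeg}. We call $\Q$ \emph{exact} if $\ker\Q\subseteq\NX(\xb)$. For an exact mapping, \eqref{CQ} follows from transversality.

With $s_k:=\norm{c(x_k)}$ and constants $B>0$ and $\xi\ge0$, we consider the scheme
\begin{equation}\label{scheme}
\begin{gathered}
u_k\in\Cx_{x_k}(Bs_k),\qquad c(x_k)+\nabla c(x_k)^\top u_k=0,\\
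x_{k+1}\in\PX(x_k+u_k+r_k),\qquad\norm{r_k}\le\xi s_k^2 .
\end{gathered}
\end{equation}
Finding $u_k$ is itself a convex feasibility problem, but it can be solved exactly at bounded cost. We compute crude solutions of $p$ shifted problems, chosen so that their residuals and $c(x_k)$ form a simplex around the origin. A convex combination of the crude solutions then has zero residual, and it still belongs to $\Cx_{x_k}(Bs_k)$.

\subsection{Contribution}

Our main result, Theorem \ref{thmain}, shows that under Assumption \ref{assQ} and condition \eqref{CQ}, the scheme \eqref{scheme} can be carried out at bounded cost per iteration and converges Q-quadratically. The quadratic convergence theorem of \cite{XWTT} is a special case (Proposition \ref{prold}).

We then construct exact mappings, so that \emph{transversality alone} gives quadratic convergence (Corollary \ref{cotrans}), for the following sets.
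\begin{itemize}
\item Every set that is prox-regular at $\xb$. This includes all closed convex sets, and all sets defined by $C^2$ constraints that satisfy the Mangasarian--Fromovitz condition. The method accesses $\X$ only through $\PX$. The boundary need not be smooth, and the solution need not be isolated.
\item The low-rank variety and the $\ell_0$-ball, including their singular points. Here an iteration takes one projection and one $p\times p$ linear system, as in \cite{XWTT}.
\end{itemize}

For prox-regular sets we reduce the cost further. After the first iteration, $p+m$ projections per iteration give Q-order $m+1$, for any $m\ge1$ and any dimension $n$ (Theorem \ref{thsec}). For convex sets, quadratic convergence needs no projection after the first iteration (Proposition \ref{prconv}). We also obtain a quadratic rate for every transversal intersection of finitely many prox-regular sets (Corollary \ref{comany}), without the restriction on the normal cones made in \cite{Pang}. Finally, Theorem \ref{thlow} shows that our projection count for prox-regular sets is optimal among deterministic methods, up to a factor $2+o(1)$ as $p\to\infty$.

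The results of \cite{BC,CD,KYF,ZC} allow some non-transversal intersections, for smoother sets or with more expensive iterations. They are therefore not contained in ours.

\subsection{Organization}

Section 2 fixes notation and records two geometric lemmas. Section 3 proves the main theorem and constructs generalized projective mappings. Section 4 develops the higher-order method, and Section 5 proves the lower bound. Section 6 lists what remains open.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm and the induced operator norm, and $\Ball(x;r)$ for the closed ball. For a convex cone $\mathcal T$, we put $\lin\mathcal T=\mathcal T\cap(-\mathcal T)$. An iteration that reaches a point of $\K$ stops there, and we then regard the sequence as constant.

We use the following facts from \cite[Chapter 6]{RW}. If $z\in\PX(y)$, then $y-z\in\NX(z)$. The graph of $\NX$ is closed. The normal cone of a Cartesian product is the product of the normal cones. The cone $\TX(x)$ is the polar of $\NX(x)$, so $\lin\TX(x)=(\spn\NX(x))^\perp$, which gives the form \eqref{nondeg} of nondegeneracy.

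If $x\in\X$ and $z\in\PX(x+d)$, then $\norm{x+d-z}\le\norm d$. Squaring gives
\begin{equation}\label{projineq}
\norm{z-x}^2\le2\inner{d,z-x},\qquad\norm{z-x}\le2\norm d .
\end{equation}

The set $\X$ is \emph{prox-regular} at $\xb$ \cite{PRT} if there are $\gamma_0,\varrho>0$ such that
\begin{equation}\label{proxreg}
\inner{v,z-x}\le\varrho\norm v\norm{z-x}^2\qquad\text{for all }x,z\in\X\cap\Ball(\xb;\gamma_0),\ v\in\NX(x).
\end{equation}
Such sets are convex up to second order. Estimates of the next kind are classical (see \cite{Vial}), and we include the short proof.

\begin{lem}\label{leconv}
Suppose \eqref{proxreg} holds, and let $y=\sum_i\alpha_iz_i$ be a convex combination of points $z_i\in\X\cap\Ball(\xb;\gamma_0/2)$. Then $\dist(y,\X)\le2\varrho\sum_i\alpha_i\norm{z_i-o}^2$ for every $o\in\R^n$.
\end{lem}
\begin{proof}
The sum is smallest at $o=y$. Call this smallest value $V$. Let $z\in\PX(y)$ and $\Delta=\norm{y-z}$. Then $\norm{z-\xb}\le2\norm{y-\xb}\le\gamma_0$. Also $\Delta^2\le V$, because $\Delta\le\norm{z_i-y}$ for each $i$. By \eqref{proxreg},
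\[
\Delta^2=\sum_i\alpha_i\inner{y-z,z_i-z}\le\varrho\Delta\sum_i\alpha_i\norm{z_i-z}^2=\varrho\Delta(V+\Delta^2)\le2\varrho\Delta V.\qedhere
\]
\end{proof}

A \emph{regular simplex} is a family of unit vectors $g_0,\dots,g_p\in\R^p$ with $\inner{g_i,g_j}=-1/p$ for $i\ne j$. Its convex hull contains $\Ball(0;1/p)$. By a reflection, $g_0$ can be made any prescribed unit vector.

\begin{lem}\label{lesimplex}
Let $g_0,\dots,g_p$ be a regular simplex, let $s>0$, and suppose $\norm{f_i-sg_i}\le s/(2p)$ for $0\le i\le p$. Then $\conv\{f_0,\dots,f_p\}\supseteq\Ball(0;s/(2p))$. In particular, the $f_i$ are affinely independent. Moreover, every matrix $W$ with $p$ columns satisfies
\begin{equation}\label{normbd}
\norm W\le\frac{2p}{s}\max_i\norm{W(f_i-f_0)} .
\end{equation}
\end{lem}
\begin{proof}
For each unit vector $\nu$ we have $\max_i\inner{\nu,f_i}\ge s/p-s/(2p)$, which proves the inclusion. Write $\pm s\nu/(2p)=\sum_i\alpha_i^\pm f_i$ with convex weights. Then $(s/p)\nu=\sum_i(\alpha_i^+-\alpha_i^-)(f_i-f_0)$, and applying $W$ gives \eqref{normbd}.
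\end{proof}

\section{Convergence analysis}

In Sections 3.1 and 3.2, Assumptions \ref{assX} and \ref{assQ} and condition \eqref{CQ} are in force. We first show how to compute the step in \eqref{scheme}, and then prove its convergence. Section 3.3 verifies the hypotheses for specific classes of sets.

\subsection{Constants and basic properties}

Let $M_c>0$ be a bound for $\norm{\nabla c}$ on $\Ball(\xb;1)$, and let $L>0$ be a Lipschitz constant of $\nabla c$ there. For $y,z$ in this ball,
\begin{equation}\label{taylor}
\norm{c(y)}\le M_c\norm{y-\xb},\qquad\norm{c(z)-c(y)-\nabla c(y)^\top(z-y)}\le\tfrac L2\norm{z-y}^2 .
\end{equation}
Assumption \ref{assQ}(1) gives $\norm{\Q_x(d)}\le M_\Q\norm d$. Hence $0\in\Cx_x(h)\subseteq\Ball(0;M_\Q h)$.

The first lemma is a nonlinear counterpart of \cite[Lemma 3.1]{XWTT}.

\begin{lem}\label{lesigma}
There are $\sigma>0$ and $0<\gamma\le\min\{1,\gamma_\Q,\gamma_\Q/M_c\}$ such that
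\[
\inner{\nabla c(x)\lambda,\Q_x(h\nabla c(x)\lambda)}\ge\sigma h
\]
for all $x\in\X\cap\Ball(\xb;\gamma)$, all unit vectors $\lambda\in\R^p$ and all $h\in(0,\gamma]$.
\end{lem}
\begin{proof}
Otherwise there are $x_j\to\xb$ in $\X$, $h_j\downarrow0$ and unit vectors $\lambda_j\to\lambda$ such that $v_j:=\nabla c(x_j)\lambda_j$ satisfies $\inner{v_j,\Q_{x_j}(h_jv_j)}\le h_j/j$. Assumption \ref{assQ}(1) then gives $\norm{\Q_{x_j}(h_jv_j)/h_j}^2\le M_\Q/j$. Thus $\nabla c(\xb)\lambda\in\ker\Q$, contrary to \eqref{CQ}.
\end{proof}

We set
\[
\kappa:=M_\Q M_c^2/\sigma,\qquad\bar\beta:=\max\{1,8/\sigma\}.
\]
These constants appear only in the analysis.

The crude solutions are computed by a greedy procedure of matching pursuit type \cite{MZ}. Its analysis resembles that of von Neumann's algorithm in \cite{EF}.

\medskip\noindent
$\mathrm{Pursuit}(x,b,h,\eta)$: Start from $(u,T,e)=(0,0,b)$. While $\norm e>\eta$, compute
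\[
a=\Q_x\big(h\nabla c(x)e/\norm e\big),\qquad f=\nabla c(x)^\top a,\qquad t=\inner{e,f}/\norm f^2,
\]
and replace $(u,T,e)$ by $(u+ta,\,T+t,\,e-tf)$. Return $(u,T)$.

\begin{lem}\label{lepursuit}
Let $x\in\X\cap\Ball(\xb;\gamma)$, $0<h\le\gamma$ and $0<\eta<\norm b$. Then $\mathrm{Pursuit}(x,b,h,\eta)$ stops after at most $\lceil2\kappa^2\ln(\norm b/\eta)\rceil$ evaluations of $\Q_x$, and its output satisfies
\[
\norm{\nabla c(x)^\top u-b}\le\eta,\qquad T\le\frac{2\norm b}{\sigma h}.
\]
If $T\le1$, then $u\in\Cx_x(M_ch)$.
\end{lem}
\begin{proof}
The identity $e=b-\nabla c(x)^\top u$ holds throughout. In each pass, $\inner{e,f}\ge\sigma h\norm e$ by Lemma \ref{lesigma}, and $\norm f\le M_\Q M_c^2h=\kappa\sigma h$. So $t>0$, and $e_+=e-tf$ satisfies
\[
\norm e^2-\norm{e_+}^2=t\inner{e,f}=\inner{e,f}^2/\norm f^2\ge\kappa^{-2}\norm e^2 .
\]
After $j$ passes we thus have $\norm e\le\exp(-j/(2\kappa^2))\norm b$, which gives the count. The same identity shows that
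\[
t\sigma h\le\frac{\norm e^2-\norm{e_+}^2}{\norm e}\le2(\norm e-\norm{e_+}).
\]
Summing over the passes bounds $T$. Finally, $u$ is a combination of points of $\Cx_x(M_ch)$ with positive weights of sum $T$, and this set is convex and contains $0$.
\end{proof}

\begin{algo}[Alternating projection with a simplex step]\label{alg1}
Take $x_0\in\X$ and set $\beta=1$. For $k=0,1,\dots$, as long as $s_k=\norm{c(x_k)}>0$, do the following.
\begin{enumerate}
\item Choose a regular simplex with $g_0=c(x_k)/s_k$, and put $b_i=s_kg_i-c(x_k)$ for $1\le i\le p$.
\item Compute $(u^i,T_i)=\mathrm{Pursuit}(x_k,b_i,\beta s_k,s_k/(4p))$ for $1\le i\le p$. If some $T_i>1$, double $\beta$ and repeat this step.
\item With $W=[u^1,\dots,u^p]$, put $u_k=-W(\nabla c(x_k)^\top W)^{-1}c(x_k)$ and take $x_{k+1}\in\PX(x_k+u_k)$.
\end{enumerate}
\end{algo}

\begin{lem}\label{lestep}
Suppose iteration $k$ of Algorithm \ref{alg1} begins with $x_k\in\X\cap\Ball(\xb;\gamma)$, $0<\bar\beta s_k\le\gamma$ and $\beta\le\bar\beta$. Then it is well defined and ends with $\beta\le\bar\beta$. The vectors $u^1,\dots,u^p$ and $u_k$ belong to $\Cx_{x_k}(M_c\bar\beta s_k)$, and $c(x_k)+\nabla c(x_k)^\top u_k=0$.
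\end{lem}
\begin{proof}
Since $s_k<\norm{b_i}\le2s_k$, Lemma \ref{lepursuit} gives $T_i\le4/(\sigma\beta)$. So $\beta$ is doubled only when $\beta<4/\sigma$, and it never exceeds $\bar\beta$. Step 2 therefore ends, with $u^i\in\Cx_{x_k}(M_c\bar\beta s_k)$.

Put $u^0=0$ and $f_i=c(x_k)+\nabla c(x_k)^\top u^i$ for $0\le i\le p$. Then $\norm{f_i-s_kg_i}\le s_k/(4p)$. By Lemma \ref{lesimplex}, the matrix $\nabla c(x_k)^\top W=[f_1-f_0,\dots,f_p-f_0]$ is invertible, and $\sum_i\alpha_if_i=0$ for some convex weights $\alpha_0,\dots,\alpha_p$. The last equation reads $\nabla c(x_k)^\top W(\alpha_1,\dots,\alpha_p)^\top=-c(x_k)$. Hence $u_k=\sum_i\alpha_iu^i$, and the remaining claims follow.
\end{proof}

\subsection{Local quadratic convergence}

Once the step is available, the argument follows the pattern of \cite[Section 3.2]{XWTT}. For $B>0$ and $\xi\ge0$, define
\[
E=\rho B^2+2\xi,\qquad S=M_\Q B+E,\qquad R=M_cE+\tfrac L2M_\Q^2B^2 .
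\]

\begin{lem}\label{leone}
For all sufficiently small $\delta>0$, the following holds. Let $x\in\X\cap\Ball(\xb;\delta)$, $s=\norm{c(x)}>0$, $u\in\Cx_x(Bs)$, $\norm r\le\xi s^2$ and $x_+\in\PX(x+u+r)$. Then
\[
\norm{x_+-x}\le Ss,\qquad\norm{c(x_+)-c(x)-\nabla c(x)^\top u}\le Rs^2\le s/2 .
\]
\end{lem}
\begin{proof}
Since $s\le M_c\delta$, we may assume that $\delta\le\gamma_\Q$, $s\le1$, $Bs\le\gamma_\Q$, $\delta+Ss\le1$ and $Rs\le1/2$. By Assumption \ref{assQ}(2),
\[
\norm{x_+-x-u}\le\dist(x+u+r,\X)+\norm r\le\dist(x+u,\X)+2\norm r\le Es^2 .
\]
As $\norm u\le M_\Q Bs$, the first bound follows. For the second, add $\norm{c(x_+)-c(x+u)}\le M_cEs^2$ to the Taylor estimate \eqref{taylor} for $x$ and $x+u$.
\end{proof}

\begin{theo}\label{thmain}
Suppose Assumptions \ref{assX} and \ref{assQ} and condition \eqref{CQ} hold at $\xb\in\K$.
\begin{enumerate}
\item[(a)] For any $B>0$ and $\xi\ge0$ there is $\delta'>0$ with the following property. Every sequence that satisfies \eqref{scheme} with $x_0\in\X\cap\Ball(\xb;\delta')$ converges to a point $x^*\in\K$, and for all $k\ge0$,
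\[
s_{k+1}\le Rs_k^2,\qquad\norm{x_k-x^*}\le2Ss_k,\qquad\norm{x_{k+1}-x^*}\le2SRM_c^2\dist(x_k,\K)^2 .
\]
\item[(b)] For every $x_0\in\X$ near $\xb$, Algorithm \ref{alg1} is well defined and generates such a sequence, with $B=M_c\bar\beta$ and $\xi=0$. Its first $k$ iterations use $k$ projections, $k$ linear systems of size $p\times p$, and at most $p\lceil2\kappa^2\ln(8p)\rceil(k+\log_2\bar\beta)$ evaluations of $\Q$.
\item[(c)] Suppose $\Q_x(d)=Q(x)d$ is linear in $d$. Then, for every $x_0\in\X$ near $\xb$, such a sequence with $B=M_c/\sigma$ is also generated by the explicit choice
\begin{equation}\label{linstep}
u_k=-Q(x_k)\nabla c(x_k)\big(\nabla c(x_k)^\top Q(x_k)\nabla c(x_k)\big)^{-1}c(x_k).
\end{equation}
\end{enumerate}
\end{theo}
\begin{proof}
(a) Take $\delta\le\min\{1/2,\gamma,\gamma/(\bar\beta M_c)\}$ as in Lemma \ref{leone}, and put $\delta'=\delta/(1+2SM_c)$. Suppose $x_0,\dots,x_k\in\Ball(\xb;\delta)$. For $j\le k$, the lemma gives $s_{j+1}\le Rs_j^2\le s_j/2$ and $\norm{x_{j+1}-x_j}\le Ss_j$. Hence
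\[
\norm{x_{k+1}-\xb}\le\delta'+2Ss_0\le\delta .
\]
By induction, these estimates hold for all $k$. The sequence is therefore Cauchy, its limit $x^*$ lies in $\X$ and satisfies $c(x^*)=0$, and $\norm{x_k-x^*}\le S\sum_{j\ge k}s_j\le2Ss_k$. A point of $\K$ nearest to $x_k$ lies in $\Ball(\xb;1)$, so $s_k\le M_c\dist(x_k,\K)$. This gives the last bound.

(b) The induction in (a) keeps each iterate in $\Ball(\xb;\delta)$. There Lemma \ref{lestep} shows that the next iterate exists and satisfies \eqref{scheme}. Over the whole run, $\beta$ is doubled at most $\log_2\bar\beta$ times. The count now follows from Lemma \ref{lepursuit} with $\norm b/\eta\le8p$.

(c) For $x\in\X\cap\Ball(\xb;\gamma)$, let $G=\nabla c(x)^\top Q(x)\nabla c(x)$. Lemma \ref{lesigma} gives $\inner{\lambda,G\lambda}\ge\sigma\norm\lambda^2$, so $\norm{G^{-1}}\le1/\sigma$. Thus $u_k=\Q_{x_k}(d)$ with $\norm d\le M_cs_k/\sigma$, and the same induction applies.
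\end{proof}

\subsection{Choosing the generalized projective mapping}

We first recover the theorem of \cite{XWTT}, apart from the explicit size of its neighborhood.

\begin{prop}\label{prold}
Let $Q$ be a projective mapping in the sense of \cite{XWTT}. Then $\Q_x(d)=Q(x)d$ satisfies Assumption \ref{assQ}, and \eqref{CQ} is equivalent to \eqref{nondeg}. When these conditions hold, \eqref{oldscheme} is an instance of \eqref{scheme} near $\xb$.
\end{prop}
\begin{proof}
Since $Q(x)$ is positive semidefinite, property (1) holds with $M_\Q$ a local bound for $\norm{Q(x)}$. Since $\Cx_x(h)=Q(x)\Ball(0;h)$, property (2) follows from \eqref{oldQ}. By continuity, $\ker\Q=\operatorname{null}Q(\xb)=\spn\NX(\xb)$. With $G$ as above, $\norm{(G+\tau I)^{-1}-G^{-1}}\le\tau/\sigma^2$ for $\tau\ge0$. So the step in \eqref{oldscheme} differs from \eqref{linstep} by at most $M_\Q M_c\tau(s_k)s_k/\sigma^2=O(s_k^2)$, and this difference can be included in $r_k$.
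\end{proof}

For a prox-regular set, the projection itself is an exact mapping.

\begin{prop}\label{prprox}
Let $\X$ be prox-regular at $\xb$. Then any selection $\Q_x(d)\in\PX(x+d)-x$ is an exact generalized projective mapping at $\xb$, with $M_\Q=2$, $\rho=8\varrho$ and $\gamma_\Q=\gamma_0/6$.
\end{prop}
\begin{proof}
Property (1) is \eqref{projineq}. If $\norm d\le h\le\gamma_\Q$, then $x+\Q_x(d)$ lies in $\X\cap\Ball(x;2h)\subseteq\Ball(\xb;\gamma_0/2)$. Lemma \ref{leconv} with $o=x$ therefore gives property (2).

Let $v\in\ker\Q$, with $x_j,t_j,v_j$ as in the definition, and put $a_j=\Q_{x_j}(t_jv_j)$. Then $v_j-a_j/t_j\in\NX(x_j+a_j)$. Passing to the limit gives $v\in\NX(\xb)$.
\end{proof}

The next two sets are not prox-regular at their singular points. They nevertheless have exact mappings that are linear in $d$, because we no longer ask for continuity in $x$.

\begin{example}[Low-rank variety]\label{exrank}
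Let $\X=\{X\in\R^{n_1\times n_2}:\rank X\le r\}$ with $n_1\ge n_2\ge r$, under the Frobenius inner product. For $X\in\X$, choose $V=V(X)\in\R^{n_2\times r}$ with orthonormal columns and $XVV^\top=X$, and set
\[
\Q_X(D)=XX^\top D+DVV^\top .
\]
Pairing $X$ with such a subspace is the idea behind the desingularization in \cite{KO}. The operator $\Q_X$ is self-adjoint and positive semidefinite, with norm at most $1+\norm X^2$. This gives property (1). The matrix
\[
(XV+DV)(V+D^\top XV)^\top=X+\Q_X(D)+DX^\top D
\]
has rank at most $r$. Hence $\dist(X+\Q_X(D),\X)\le\norm X\norm D_F^2$, which gives property (2).

To prove exactness at $\bar X$, let $Y\in\ker\Q$. Along a subsequence, $V(X_j)$ converges to some $\bar V$ with $\bar X\bar V\bar V^\top=\bar X$ and $\bar X\bar X^\top Y+Y\bar V\bar V^\top=0$. Taking the inner product with $Y$ gives $\bar X^\top Y=0$ and $Y\bar V=0$. So $\rank Y\le n_2-r\le n_1-r$, and $\operatorname{null}(Y^\top)$ has dimension at least $r$ and contains the range of $\bar X$. Choose $U\in\R^{n_1\times r}$ with orthonormal columns such that $\operatorname{range}\bar X\subseteq\operatorname{range}U\subseteq\operatorname{null}(Y^\top)$. For small $\epsilon>0$, the matrix
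\[
\bar X+\epsilon U\bar V^\top=U(U^\top\bar X\bar V+\epsilon I)\bar V^\top
\]
has rank $r$. Near this matrix $\X$ is a smooth manifold, and its normal space there is $\{Z:U^\top Z=0,\ Z\bar V=0\}$, which contains $Y$. Letting $\epsilon\downarrow0$ gives $Y\in\NX(\bar X)$.
\end{example}

\begin{example}[$\ell_0$-ball]\label{exsparse}
Let $\X=\{x:\norm x_0\le r\}$. Choose an index set $I(x)$ of size $r$ that contains the support of $x$, and let $\Q_x$ be the orthogonal projector onto the coordinates in $I(x)$. Property (1) holds with $M_\Q=1$, and property (2) holds because $x+\Cx_x(h)\subseteq\X$. If $v\in\ker\Q$, then $v$ vanishes on an index set $I$ of size $r$ that contains the support of $\xb$. So $v$ is normal to $\X$ at every point with support exactly $I$. Such points approach $\xb$, and hence $v\in\NX(\xb)$.
\end{example}

\begin{coro}\label{cotrans}
Suppose Assumption \ref{assX} holds and $\xb\in\K$ satisfies the transversality condition \eqref{trans}. Let $\X$ be a set that is prox-regular at $\xb$, a low-rank variety, an $\ell_0$-ball, or a Cartesian product of such sets. Then the conclusions of Theorem \ref{thmain} hold for the mappings constructed above.
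\end{coro}
\begin{proof}
On a product, apply the mappings block by block. Properties (1) and (2) are inherited from the factors. The kernel is contained in the product of their kernels, and hence in $\NX(\xb)$. So $\Q$ is exact in every case, and \eqref{trans} implies \eqref{CQ}.
\end{proof}

In particular, Algorithm \ref{alg1} converges quadratically on Example \ref{exslow}.

\section{A Higher-Order Secant Method for Prox-Regular Sets}

In this section $\X$ is prox-regular at $\xb\in\K$, condition \eqref{trans} holds, and $\Q$ is the mapping of Proposition \ref{prprox}. We show that the pursuit is needed only once, since each simplex can be obtained by shrinking the previous one.

The resulting method is a constrained form of the multivariate secant method \cite{Wolfe}, with each secant matrix reused $m$ times as in the methods of Shamanskii and Brent \cite{Brent}. What makes it work on sets with corners is the placement of the interpolation points, which keeps the secant point inside their convex hull.

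\begin{algo}[Alternating projection with a shrinking simplex]\label{alg2}
Take $x_0\in\X$ and an integer $m\ge1$. For $k=0,1,\dots$, as long as $s_k=\norm{c(x_k)}>0$, do the following.
\begin{enumerate}
\item Choose a regular simplex with $g_0=c(x_k)/s_k$, and put $b_i=s_kg_i-c(x_k)$ for $1\le i\le p$.
\item If $k=0$, compute $u^1,\dots,u^p$ by Step 2 of Algorithm \ref{alg1}. If $k\ge1$, put $u^i=U_{k-1}b_i$.
\item Take $z_i\in\PX(x_k+u^i)$, and define $U_k\in\R^{n\times p}$ by $U_k(c(z_i)-c(x_k))=z_i-x_k$ for $1\le i\le p$.
\item Put $y_0=x_k$, take $y_j\in\PX(y_{j-1}-U_kc(y_{j-1}))$ for $1\le j\le m$, and set $x_{k+1}=y_m$.
\end{enumerate}
\end{algo}

We call points $z_0,\dots,z_p\in\X$ a \emph{bracket of size $s>0$} if $\norm{c(z_0)}=s$ and, for some regular simplex, $\norm{c(z_i)-sg_i}\le s/(2p)$ for all $i$. By Lemma \ref{lesimplex}, a bracket has a unique \emph{secant matrix} $U$ with $U(c(z_i)-c(z_0))=z_i-z_0$. Its \emph{center} is $\hat y=z_0-Uc(z_0)$. Since $z_i=\hat y+Uc(z_i)$, the same lemma gives
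\begin{equation}\label{inside}
\hat y+Uw\in\conv\{z_0,\dots,z_p\}\qquad\text{whenever }\norm w\le s/(2p).
\end{equation}

We use the constants
\begin{gather*}
\Lambda=8pM_c\bar\beta+1,\qquad C_0=9pL\Lambda^2,\qquad C_1=18\varrho\Lambda^2,\qquad C_2=C_0+\tfrac12L\Lambda^2+M_cC_1,\\
A=C_1+12\Lambda C_2,\qquad C_3=2p(C_1+A+2\varrho\Lambda^2),\qquad C=C_2+(1+M_c)C_3+6L\Lambda^2 .
\end{gather*}
The next lemma shows that, near the center, every direction in the range of $U$ is almost tangent to $\X$.

\begin{lem}\label{lebracket}
There is $\delta>0$ such that every bracket of size $s$ with $\norm{z_0-\xb}\le\delta$ and $\norm U\le\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $\norm{\nabla c(z_0)^\top U-I}\le C_0s$.
\item[(b)] Each $y_1\in\PX(\hat y)$ satisfies $\norm{y_1-\hat y}\le C_1s^2$ and $\norm{c(y_1)}\le C_2s^2$.
\item[(c)] If $y\in\X$, $\norm{y-\hat y}\le As^2$, $\norm w\le s/(2p)$ and $y'\in\PX(y+Uw)$, then
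\[
\norm{y'-y-Uw}\le Cs\norm w,\qquad\norm{c(y')-c(y)-w}\le Cs\norm w .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Since $s\le M_c\delta$, we can choose $\delta$ so that $(C_1+A)s\le\Lambda/2$ and $\delta+3\Lambda s\le\min\{1,\gamma_0/2\}$. All points below lie in $\Ball(z_0;3\Lambda s)$. In particular, $\norm{z_i-z_0}\le\Lambda\norm{c(z_i)-c(z_0)}\le3\Lambda s$.

(a) The matrix $\nabla c(z_0)^\top U-I$ maps $c(z_i)-c(z_0)$ to $\nabla c(z_0)^\top(z_i-z_0)-(c(z_i)-c(z_0))$. By \eqref{taylor}, this vector has norm at most $\frac92L\Lambda^2s^2$. Now apply \eqref{normbd}.

(b) By \eqref{inside} and Lemma \ref{leconv} with $o=z_0$,
\begin{equation}\label{near}
\dist(\hat y+Uw,\X)\le C_1s^2\qquad\text{whenever }\norm w\le s/(2p).
\end{equation}
The case $w=0$ is the first claim. Part (a) and \eqref{taylor} give $\norm{c(\hat y)}\le(C_0+\frac12L\Lambda^2)s^2$, and the second claim follows.

(c) We may assume $w\ne0$. Put $\theta=2p\norm w/s\in(0,1]$ and take $z\in\PX(\hat y+Uw/\theta)$. By \eqref{near},
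\[
\norm{z-y-Uw/\theta}\le(C_1+A)s^2,
\]
and so $\norm{z-y}\le\Lambda s$. Apply Lemma \ref{leconv} to the two points $y$ and $z$, with $o=y$. It gives $\dist(y+\theta(z-y),\X)\le2\varrho\theta\Lambda^2s^2$. Therefore
\[
\norm{y'-y-Uw}=\dist(y+Uw,\X)\le\theta(C_1+A+2\varrho\Lambda^2)s^2=C_3s\norm w .
\]
Next, $\norm{y-z_0}\le2\Lambda s$, and $\norm{y'-y}\le2\Lambda\norm w\le\Lambda s$ by \eqref{projineq}. On the segment $[y,y']$, the matrix $\nabla c$ thus differs from $\nabla c(z_0)$ by at most $3L\Lambda s$. It follows that
\[
\norm{c(y')-c(y)-\nabla c(z_0)^\top(y'-y)}\le6L\Lambda^2s\norm w .
\]
By (a) and the bound on $y'-y-Uw$, we also have $\norm{\nabla c(z_0)^\top(y'-y)-w}\le(M_cC_3+C_0)s\norm w$. Adding the last two estimates completes the proof.
\end{proof}

\begin{theo}\label{thsec}
Suppose Assumption \ref{assX} holds, $\X$ is prox-regular at $\xb\in\K$, and \eqref{trans} holds. Then there is $\delta'>0$ such that, for every $m\ge1$ and $x_0\in\X\cap\Ball(\xb;\delta')$, Algorithm \ref{alg2} is well defined and has the following properties.
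\begin{enumerate}
\item[(a)] The iterates converge to a point $x^*\in\K$ with Q-order at least $m+1$. More precisely, for all $k\ge0$,
\[
s_{k+1}\le C^ms_k^{m+1},\qquad s_k/M_c\le\norm{x_k-x^*}\le8\Lambda s_k .
\]
\item[(b)] Step 2 of the first iteration uses at most $p\lceil2\kappa^2\ln(8p)\rceil(1+\log_2\bar\beta)$ projections. Apart from this step, each iteration uses $p+m$ projections, $p+m$ values of $c$, one $p\times p$ factorization, and no derivatives.
\item[(c)] If the algorithm does not stop, then $x^*$ is nondegenerate, whether or not $\xb$ is.
\end{enumerate}
\end{theo}
\begin{proof}
Let $\delta$ be as in Lemma \ref{lebracket}. Choose $\delta'$ so small that Lemmas \ref{lestep} and \ref{leone} apply at $x_0$, with $B=M_c\bar\beta$ and $\xi=0$, and that
\begin{equation}\label{small}
\max\{R,C\}s_0\le\frac1{4p},\qquad8p(1+\Lambda)Cs_0\le1,\qquad\delta'+8\Lambda s_0\le\delta .
\end{equation}
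We prove the following by induction on $k$. The points $x_k,z_1,\dots,z_p$ of iteration $k$ form a bracket of size $s_k$, and for all $l<k$,
\begin{equation}\label{induct}
s_{l+1}\le s_l/2,\qquad\norm{x_{l+1}-x_l}\le4\Lambda s_l,\qquad\norm{U_{l+1}-U_l}\le4p(1+\Lambda)Cs_l .
\end{equation}

\emph{The first bracket.} Lemmas \ref{lestep} and \ref{leone} give
\[
\norm{c(z_i)-s_0g_i}\le s_0/(4p)+Rs_0^2\le s_0/(2p).
\]
Moreover, $\norm{z_i-x_0}\le2\norm{u^i}\le4M_c\bar\beta s_0$. Hence $\norm{U_0}\le\Lambda-1$ by \eqref{normbd}.

\emph{The inner steps.} Assume the claim for $k$. Write $s=s_k$, and let $\hat y_k$ be the center of the bracket. By \eqref{small} and \eqref{induct}, we have $\norm{x_k-\xb}\le\delta$ and $\norm{U_k}\le\Lambda$, so Lemma \ref{lebracket} applies. We claim that, for $1\le j\le m$,
\begin{equation}\label{inner}
\norm{c(y_j)}\le C_2s^2(Cs)^{j-1},\qquad\norm{y_j-\hat y_k}\le(C_1+4\Lambda C_2)s^2 .
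\end{equation}
For $j=1$ this follows from part (b) of the lemma. Suppose it holds up to $j$. Then $\norm{c(y_j)}\le s/(4p)$, and part (c) with $y=y_j$ and $w=-c(y_j)$ gives $\norm{c(y_{j+1})}\le Cs\norm{c(y_j)}$. By \eqref{projineq}, $\norm{y_{i+1}-y_i}\le2\Lambda\norm{c(y_i)}$ for every $i$. Summing over $1\le i\le j$ and adding $\norm{y_1-\hat y_k}\le C_1s^2$ gives the second bound for $j+1$. This proves \eqref{inner}. In particular,
\[
s_{k+1}\le(Cs)^ms\le\frac s{4p},\qquad\norm{x_{k+1}-x_k}\le2\Lambda\sum_{j<m}\norm{c(y_j)}\le4\Lambda s .
\]

\emph{The next bracket.} Suppose $s_{k+1}>0$, and let $g_i,b_i,z_i$ now refer to iteration $k+1$. We have $\norm{b_i}\le2s_{k+1}\le s/(2p)$. Lemma \ref{lebracket}(c), for the bracket of iteration $k$ with $y=x_{k+1}$ and $w=b_i$, gives
\[
\norm{z_i-x_{k+1}-U_kb_i}\le2Css_{k+1},\qquad\norm{c(z_i)-s_{k+1}g_i}\le2Css_{k+1}\le\frac{s_{k+1}}{2p}.
\]
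So the new points form a bracket. The two estimates also show that
\[
\norm{(U_{k+1}-U_k)(c(z_i)-c(x_{k+1}))}\le2(1+\Lambda)Css_{k+1}.
\]
By \eqref{normbd}, this yields the last bound in \eqref{induct} for $l=k$. The induction is complete.

Part (a) follows by summing the step lengths, and part (b) follows from Lemma \ref{lepursuit}.

For (c), the matrices $U_k$ converge to some $U_*$ by \eqref{induct}, and $\nabla c(x^*)^\top U_*=I$ by Lemma \ref{lebracket}(a). From \eqref{inner} and part (a),
\[
\norm{x^*-\hat y_k}\le(C_1+4\Lambda C_2)s_k^2+8\Lambda s_{k+1}\le As_k^2 .
\]
So Lemma \ref{lebracket}(c) applies with $y=x^*$. Let $v\in\NX(x^*)$ be a unit vector. For all small $w$, the lemma, \eqref{projineq} and \eqref{proxreg} give
\[
\inner{v,U_kw}\le\inner{v,y'-x^*}+Cs_k\norm w\le4\varrho\Lambda^2\norm w^2+Cs_k\norm w .
\]
Letting $w\to0$ along each ray, we obtain $\norm{U_k^\top v}\le Cs_k$, and hence $U_*^\top v=0$. The range of $U_*$ therefore lies in $\lin\TX(x^*)$, and $\nabla c(x^*)^\top$ maps it onto $\R^p$.
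\end{proof}

Since $Cs_0\le1/4$, part (a) gives $Cs_k\le\exp(-(m+1)^k)$. Algorithm \ref{alg2} thus reaches $\dist(x_k,\K)\le\epsilon$ with at most
\begin{equation}\label{upper}
\frac{p+m}{\ln(m+1)}\ln\ln\frac1\epsilon+O(1)
\end{equation}
projections as $\epsilon\to0$. For $m=\lceil p/\ln p\rceil$, the coefficient is $(1+o(1))p/\ln p$ as $p\to\infty$.

When $\X$ is convex, the first bracket is all that is needed.

\begin{prop}\label{prconv}
In the setting of Theorem \ref{thsec}, let $\X$ be convex. For $x_0\in\X\setminus\K$ near $\xb$, compute $U=U_0$ as in Algorithm \ref{alg2}, put $x_1=x_0-Uc(x_0)$, and let
\[
x_{k+1}=x_k-U\big(\nabla c(x_k)^\top U\big)^{-1}c(x_k)\qquad(k\ge1).
\]
Then every $x_k$ lies in $\X$, and the iterates converge Q-quadratically to a point of $\K$.
\end{prop}
\begin{proof}
Define $F(w)=c(x_1+Uw)$ for $\norm w\le s_0/(2p)$. On this ball, $x_1+Uw\in\X$ by \eqref{inside}. By Lemma \ref{lebracket}, $\norm{F(0)}\le C_2s_0^2$ and $\norm{DF(w)-I}\le(C_0+3L\Lambda^2)s_0$. Also, $DF$ is $L\Lambda^2$-Lipschitz. The stated iteration is Newton's method for $F$, started at $w=0$. For small $s_0$, induction shows that its steps $w\mapsto w_+$ satisfy
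\[
\norm{w_+-w}\le2\norm{F(w)},\qquad\norm{w_+}\le4C_2s_0^2\le\frac{s_0}{2p},\qquad\norm{F(w_+)}\le2L\Lambda^2\norm{F(w)}^2\le\tfrac12\norm{F(w)} .
\]
The conclusion follows as in Theorem \ref{thmain}(a).
\end{proof}

\begin{coro}\label{comany}
Let $\X_1,\dots,\X_\ell\subseteq\R^n$, $\ell\ge2$, be closed sets that are prox-regular at a common point $\xb$. Suppose that $\sum_iv_i=0$ with $v_i\in\mathcal N_{\X_i}(\xb)$ implies $v_1=\dots=v_\ell=0$. Then, from any starting points $x^i\in\X_i$ near $\xb$, one can generate a sequence that converges Q-quadratically to a point $(x^*,\dots,x^*)$ with $x^*\in\bigcap_i\X_i$. Each iteration after the first uses $(\ell-1)n+1$ projections onto each set.
\end{coro}
\begin{proof}
The product $\X=\X_1\times\dots\times\X_\ell$ is prox-regular at $(\xb,\dots,\xb)$. For $c(x^1,\dots,x^\ell)=(x^i-x^\ell)_{i<\ell}$ we have $\nabla c\,\lambda=(\lambda_1,\dots,\lambda_{\ell-1},-\sum_i\lambda_i)$, so \eqref{trans} holds. Apply Theorem \ref{thsec} with $m=1$.
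\end{proof}

\section{A lower bound on the number of projections}

We now show that the dependence of \eqref{upper} on $p$ cannot be avoided when $\X$ is known only through its projection. The proof is a resisting oracle argument in the sense of Nemirovsky and Yudin \cite{NY}. It leads to a recurrence of the type that governs multivariate secant methods.

For $\phi:\R^p\to\R^p$, let $\norm\phi_*$ be the largest of $\sup\norm\phi$, $\sup\norm{D\phi}$ and the Lipschitz constant of $D\phi$. For $\norm\phi_*\le1/20$, consider in $\R^{2p}$ the instance
\[
\X_\phi=\operatorname{gph}\phi\,\cup\,\{(a,b):\norm{a-b}\ge1\},\qquad c(a,b)=a-b .
\]
Its only solution is $x^*=(w,w)$, where $w$ is the fixed point of $\phi$. The second piece of $\X_\phi$ serves only to make distant queries uninformative.

Near $x^*$, the set $\X_\phi$ is the graph of $\phi$, so \eqref{proxreg} holds with $\varrho=1$ and $\gamma_0=1/4$. For a unit vector $\lambda$, pairing with the tangent vector $(\lambda,D\phi\,\lambda)$ shows that $\nabla c\,\lambda=(\lambda,-\lambda)$ has distance at least $0.9$ from each normal space of the graph. Hence \eqref{trans} holds, and \eqref{projineq} gives Lemma \ref{lesigma} with $\sigma=0.4$ and a fixed $\gamma$. Theorem \ref{thsec} and the bound \eqref{upper} thus hold uniformly over these instances.

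Every point is within $1/\sqrt2$ of the second piece of $\X_\phi$. So the projection of a query $(a,b)$ with $\norm b>1$ does not depend on $\phi$, and we may assume that all queries have $\norm b\le1$. We answer such a query with its nearest point $(\zeta,\phi(\zeta))$ on the graph, from which the method can compute a projection onto $\X_\phi$. The vector $\zeta$ satisfies
\begin{equation}\label{stat}
\zeta=a+H_\phi(\zeta),\qquad H_\phi(\zeta):=D\phi(\zeta)^\top(b-\phi(\zeta)).
\end{equation}
Since $H_\phi$ is $\frac12$-Lipschitz, this equation determines $\zeta$.

\begin{lem}\label{lepert}
Let $\tilde\phi=\phi+\psi v$, where $\psi$ is scalar, $\norm v=1$, and $\norm\phi_*,\norm{\tilde\phi}_*\le1/20$.
\begin{enumerate}
\item[(a)] Let $\zeta$ and $\tilde\zeta$ solve \eqref{stat} for $\phi$ and $\tilde\phi$. If $\inner{v,b-\phi(\zeta)}\nabla\psi(\zeta)=0$, then $\norm{\tilde\zeta-\zeta}\le|\psi(\zeta)|/10$.
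\item[(b)] The fixed points satisfy $\norm{\tilde w-w-\psi(w)v}\le|\psi(w)|/10$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The hypothesis gives $H_{\tilde\phi}(\zeta)-H_\phi(\zeta)=-\psi(\zeta)D\tilde\phi(\zeta)^\top v$. Hence $\norm{\tilde\zeta-\zeta}\le\frac12\norm{\tilde\zeta-\zeta}+|\psi(\zeta)|/20$.

(b) The vector $\tilde w-w-\psi(w)v=\tilde\phi(\tilde w)-\tilde\phi(w)$ has norm at most $\norm{\tilde w-w}/20$. This implies $\norm{\tilde w-w}\le\frac{20}{19}|\psi(w)|$, and the claim follows.
\end{proof}

\begin{theo}\label{thlow}
Let $p\ge5$ and $q=\lfloor(p-3)/2\rfloor$, and let $\omega>1$ solve $\omega^{q+1}=\omega^q+1$. Fix $\delta\in(0,1]$ and a starting point $x_0=(\zeta_0,0)$ with $\norm{\zeta_0}=\delta$. Consider any deterministic method that knows $c$ and accesses $\X$ only through projections, and let $\hat x_k$ be its output after $k$ projections. Then there is $\phi$ with $\norm\phi_*\le1/20$, $x_0\in\X_\phi$ and $\norm{x_0-x^*}\le2\delta$ such that
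\[
\dist(\hat x_k,\K)\ge\exp(-\Gamma\omega^k)\qquad\text{for all }k\ge0,
\]
where $\Gamma$ depends only on $p$ and $\delta$.
\end{theo}
\begin{proof}
Fix a smooth function $\chi:\R^p\to[0,1]$ that vanishes outside the unit ball and has $\chi(0)=1$. Let $C_\chi\ge1$ bound its first and second derivatives, and put $\mu=1/(400C_\chi)$. Define
\[
e_j=\delta\quad(j\le0),\qquad e_k=\mu2^{-k}e_{k-1}e_{k-q-1}\quad(k\ge1).
\]
Then $e_k\le e_{k-1}/8$ for $k\ge1$.

We construct functions $\phi_k$ with fixed points $w_k$, starting from $\phi_0=0$. The $k$-th query $(a_k,b_k)$ is answered by its nearest point $(\zeta_k,\phi_k(\zeta_k))$ on the graph of $\phi_k$, and we put $\nu_k=b_k-\phi_k(\zeta_k)$. For $j\le0$, let $\zeta_j=\zeta_0$ and $\nu_j=0$. Let $\Aff_k$ be the affine hull of $\zeta_{k-q+1},\dots,\zeta_k$, and let $\hat a_k$ be the first block of $\hat x_k$. We maintain three properties.
\begin{enumerate}
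\item[(i)] $\phi_k(\zeta_0)=0$, and $\phi_k$ reproduces the first $k$ answers.
\item[(ii)] $\dist(w_k,\Aff_k)\ge e_k$.
\item[(iii)] If $k\ge1$, then $\norm{\phi_k-\phi_{k-1}}_*\le2^{-k}/20$, $\norm{w_k-w_{k-1}}\le3e_k$ and $\norm{w_k-\hat a_{k-1}}\ge\frac95e_k$.
\end{enumerate}
They hold for $k=0$. Property (iii) implies
\begin{equation}\label{drift}
\norm{w_l-w_j}\le\tfrac37e_j\qquad(l\ge j\ge0).
\end{equation}

\emph{The perturbation.} Assume (i)--(iii) up to $k-1$. Then $\hat x_{k-1}$ and the query $(a_k,b_k)$ are determined. Let $\zeta$ solve \eqref{stat} for this query and $\phi_{k-1}$. Put $\nu=b_k-\phi_{k-1}(\zeta)$ and $w=w_{k-1}$. Since $2q+2<p$, there is a unit vector $v$ orthogonal to
\[
\nu,\qquad\zeta-w,\qquad\nu_j,\qquad\zeta_j-w\qquad(k-q\le j\le k-1).
\]
Choose its sign so that $\inner{v,w-\hat a_{k-1}}\ge0$.

Let $\pi(a)=a-\Pi_{\Aff_{k-1}}(a)$ and $\Delta=\norm{\pi(w)}\ge e_{k-1}$. The map $\pi$ is affine and nonexpansive. By the choice of $v$, we have $\inner{v,\pi(a)}=\inner{v,a-w}$ for all $a$. With $r=e_{k-q-1}/2$, set
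\[
\psi(a)=2e_k\,\frac{\inner{\pi(a),\pi(w)}}{\Delta^2}\,\chi\Big(\frac{a-w}r\Big),\qquad\phi_k=\phi_{k-1}+\psi v .
\]

\emph{Property (iii).} The affine factor $\inner{\pi(a),\pi(w)}/\Delta^2$ has gradient of norm at most $1/e_{k-1}$. On $\Ball(w;r)$, its modulus is at most $1+r/\Delta\le3r/e_{k-1}$. Since $r\le1$, the product rule gives
\[
\norm{\psi v}_*\le\frac{10C_\chi e_k}{e_{k-1}r}=\frac{2^{-k}}{20}.
\]
In particular, $\norm{\phi_k}_*\le1/20$. Since $\psi(w)=2e_k$, Lemma \ref{lepert}(b) gives
\begin{equation}\label{move}
\norm{w_k-w}\le3e_k,\qquad\inner{v,w_k-w}\ge\tfrac95e_k .
\end{equation}
Together with the sign of $v$, this proves (iii).

\emph{Property (i).} If $j\le k-q-1$, then (ii) and \eqref{drift} give $\norm{w-\zeta_j}\ge\frac47e_j>r$. So $\psi$ vanishes near $\zeta_j$. If $k-q\le j\le k-1$, then $\zeta_j\in\Aff_{k-1}$, so $\psi(\zeta_j)=0$, and also $\inner{v,\nu_j}=0$. Thus $\phi_k(\zeta_0)=0$, and by Lemma \ref{lepert}(a) no earlier answer changes.

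\emph{Property (ii).} Since $\inner{v,\nu}=0$, Lemma \ref{lepert}(a) gives $\norm{\zeta_k-\zeta}\le\frac{e_k}{5\Delta}\norm{\pi(\zeta)}$. In particular, $\norm{\pi(\zeta)}\le2\norm{\pi(\zeta_k)}$. As $\inner{v,\pi(\zeta)}=0$, we obtain
\[
|\inner{v,\pi(\zeta_k)}|\le\frac{2e_k}{5\Delta}\norm{\pi(\zeta_k)} .
\]
Let $z$ be the orthogonal projection of $\pi(w_k)$ onto $\R\pi(\zeta_k)$. Then $\norm z\le\norm{\pi(w_k)}\le\Delta+3e_k\le2\Delta$, so $|\inner{v,z}|\le\frac45e_k$. The map $\pi$ sends $\Aff_k$ into $\R\pi(\zeta_k)$. Hence, by \eqref{move},
\[
\dist(w_k,\Aff_k)\ge\norm{\pi(w_k)-z}\ge\inner{v,w_k-w}-\tfrac45e_k\ge e_k .
\]

\emph{The limit.} The functions $\phi_k$ converge in $\norm\cdot_*$ to some $\phi$ with $\norm\phi_*\le1/20$. Equation \eqref{stat} passes to the limit, so $\phi$ reproduces every answer. Its fixed point is $w_\infty=\lim w_k$. By \eqref{drift}, $\norm{w_\infty}\le\frac37\delta$, which gives $\norm{x_0-x^*}\le2\delta$. By (iii) and \eqref{drift},
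\[
\dist(\hat x_k,\K)\ge\norm{\hat a_k-w_\infty}\ge e_{k+1}.
\]
Finally, the numbers $t_k=\ln(1/e_k)+(k+q+2)\ln(2/\mu)$ satisfy $t_k\le t_{k-1}+t_{k-q-1}$ for $k\ge1$. By induction, $t_{k+1}\le\Gamma\omega^k$ with $\Gamma$ depending only on $p$ and $\delta$.
\end{proof}

We have $\omega\le(1+\sqrt5)/2<2$. So for $p\ge5$, no deterministic method with one projection per iteration, and no other access to $\X$, converges quadratically from a uniform neighborhood on these instances.

More generally, accuracy $\epsilon$ requires at least $\ln\ln(1/\epsilon)/\ln\omega-O(1)$ projections. From $\omega^q(\omega-1)=1$ we get $\ln\omega=(1+o(1))(\ln q)/q$, and therefore
\[
\frac1{\ln\omega}=\Big(\frac12+o(1)\Big)\frac p{\ln p}\qquad(p\to\infty).
\]
With $m=\lceil p/\ln p\rceil$, the coefficient in \eqref{upper} is thus optimal up to a factor $2+o(1)$.

\section{Conclusion}

We extended the quadratic convergence theorem of \cite{XWTT} to nonlinear and discontinuous projective mappings. For prox-regular sets, low-rank varieties and $\ell_0$-balls, quadratic convergence now holds under the transversality condition that gives classical alternating projection its linear rate. For prox-regular sets the projection alone suffices, and the coefficient of $\ln\ln(1/\epsilon)$ in the worst-case number of projections is of exact order $p/\ln p$.

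Three points remain open. First, for $\ell_q$-balls with $0<q<1$ and for symmetric low-rank sets, we claim nothing beyond \cite{XWTT} at points where these sets are not prox-regular. Second, a factor of two separates our upper and lower bounds. Third, our analysis is local and assumes exact arithmetic, and the practical performance of the methods has yet to be tested.

\end{document}
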